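# The Worst-Case Conservatism of Robust Model Predictive Control Tubes Built from Sums of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the conservatism of ellipsoidal tubes grows with the prediction horizon $N$. We consider linear time-varying dynamics with $n$ states and an ellipsoidal disturbance bound at each stage. Each cross-section of the tube is a Minkowski sum of $m$ possibly degenerate ellipsoids and must contain the one-step image of its predecessor. For $m<n$ we prove two laws. If the tube is built by a deterministic forward sweep, the best worst-case overestimation factor is of order $\sqrt N$, with constants depending on $m$, so the additional ellipsoids do not improve the rate. If the whole horizon may be inspected first, the factor is $N^{1/(2m)}$, up to factors polynomial in $n$ and $\log N$. The latter lower bound holds already for stable, diagonal, time-invariant systems, and it is attained by $m$ weighted Lyapunov recursions. In particular, $O(\log N)$ recursions give the factor $O(\sqrt{n\log N})$ at nearly the cost of a nominal Riccati sweep. The restriction $m<n$ is sharp: for $m=n$, a forward sweep achieves the factor $9^{n-1}$ on every horizon. The upper bounds extend to smooth nonlinear dynamics with small, additive, full-dimensional disturbances.

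*Keywords:* model predictive control, robust optimization, ellipsoidal calculus, wrapping effect

## 1. INTRODUCTION

Tube-based model predictive control (MPC) encloses the disturbed trajectories of a system in a sequence of sets, each containing the one-step image of the previous one (Langson et al., 2004). Ellipsoids are a popular choice, because they are propagated by a Lyapunov recursion (Houska, 2011). The zero-order robust optimization (zoRO) algorithm of Zanelli et al. (2021) moves this recursion out of the quadratic subproblems, so that an iteration costs about as much as in nominal MPC. The accuracy of the tube is a separate matter. For linear dynamics, the plain recursion is exact when the disturbance sequence has bounded energy, but it is unsafe when each disturbance is bounded separately. Zanelli et al. (2021, Section 2.1) point out that a weighted recursion restores the enclosure, and do not quantify its conservatism. Since zoRO does not differentiate the propagation, it could also carry several ellipsoids without enlarging its subproblems. This raises the question of how accurate a tube can be when only $m$ Lyapunov matrices are available per stage.

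### 1.1 Contribution and related work

We answer this question in the worst case over linear time-varying systems. For fixed $n$ and $m$, the best possible overestimation factor behaves as follows.

| | $m<n$ | $m\ge n$ |
|---|---|---|
| Forward sweep (causal) | $\Theta(\sqrt N)$ | $\Theta(1)$ |
| Whole horizon known (preview) | $N^{1/(2m)}$, up to a factor $\sqrt{\log N}$ | $\Theta(1)$ |

The main results are the two laws for $m<n$. Both lower bounds cover every tube made of sums of $m$ ellipsoids, however it is computed. The preview law comes with an efficient algorithm, and preview is available in MPC, where the whole horizon is linearized at every iteration.

Weighted Lyapunov recursions go back to Schweppe (1968). Chernousko (1994) and Durieu et al. (2001) optimize the weights for volume or trace, and Kurzhanski and Varaiya (2000) make the tube exact along one adjoint trajectory. The closest negative result is due to Venkatesh and Dahleh (1995), who show that the invariant-ellipsoid bound on the peak-to-peak gain (Abedor et al., 1996) can be arbitrarily loose. It concerns a single ellipsoid. Sums of ellipsoids are used by Kousik et al. (2023), and we are not aware of earlier lower bounds for them that depend on the horizon. Recent work on zoRO optimizes the feedback gains for a single ellipsoid (Messerer et al., 2025). Here the feedback is fixed.

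In validated numerics, the loss caused by repeated enclosure is called the wrapping effect (Revol, 2023). Our algorithms borrow triangular coordinates from Lohner (1987), and hierarchical merging from Bentley and Saxe (1980), Gambill and Skeel (1988) and Kühn (1998). Merging can be combined with sparsification of zonotopes (Reis and Rothvoss, 2026), as in streaming algorithms (Cohen-Addad et al., 2025). This gives accuracy $1+\epsilon$, but with many more than $n$ summands. Within a block we use the weights of Lewis (1978), computed by the iteration of Cohen and Peng (2015). The new ingredient of our preview algorithm is a choice of weights for which the losses of successive merges do not multiply. The lower bounds can be seen as quantitative relatives of the argument that a long chain of faces requires a large conic representation (Fawzi et al., 2022).

### 1.2 Notation

For $Q\succeq0$, let $\mathcal E(Q):=\{Q^{1/2}v:\|v\|\le1\}$. The segment from $-v$ to $v$ is $[v]:=\mathcal E(vv^\top)$. We write $\oplus$ for the Minkowski sum, $e_l$ for the unit vectors, and $h_Z(y):=\max_{x\in Z}y^\top x$ for the support function. The support function of an ellipsoid is a *Euclidean seminorm* $q(y)=\sqrt{y^\top Qy}$. The second difference

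$$\Delta f(y;z):=\tfrac12\big(f(y+z)+f(y-z)\big)-f(y)$$

is nonnegative for convex $f$. The triangle inequality and the parallelogram law give, for every Euclidean seminorm,

$$q(z)-q(y)\;\le\;\Delta q(y;z)\;\le\;\min\Big\{q(z),\frac{q(z)^2}{2q(y)}\Big\},\tag{1}$$

where the quotient is omitted if $q(y)=0$. Intervals of time indices contain integers only. Operation counts refer to exact arithmetic.

## 2. TUBES BUILT FROM SUMS OF ELLIPSOIDS

Let $C_k\in\mathbb R^{n\times n}$ and $W_k\succeq0$, for $k=1,\dots,N$, describe the linearized dynamics and the disturbance bounds. The reachable sets are

$$R_0=\{0\},\qquad R_k=C_kR_{k-1}\oplus\mathcal E(W_k).$$

An uncertain initial state can be included through $W_1$. With $V_{k,i}:=(C_k\cdots C_{i+1})W_i(C_k\cdots C_{i+1})^\top$, we have $R_k=\bigoplus_{i\le k}\mathcal E(V_{k,i})$.

**Definition 1.** A *tube of order $m$* is a sequence $Z_k=\bigoplus_{j=1}^m\mathcal E(\Sigma_{k,j})$, with $\Sigma_{k,j}\succeq0$ and $Z_0=\{0\}$, such that

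$$C_kZ_{k-1}\oplus\mathcal E(W_k)\subseteq Z_k,\qquad k=1,\dots,N.\tag{2}$$

Its *conservatism* is the least $\rho\ge1$ such that $Z_k\subseteq\rho R_k$ for all $k$. A deterministic rule for constructing tubes is *causal* if $Z_k$ depends on the data only through $(C_i,W_i)_{i\le k}$.

For a constraint with gradient $c$, the tube gives the back-off $\sum_j\sqrt{c^\top\Sigma_{k,j}c}$. This lies between the exact back-off $h_{R_k}(c)$ and $\rho$ times that value. By John's theorem, each $R_k$ on its own is within a factor $\sqrt n$ of one ellipsoid. Any growth with $N$ is therefore caused by (2).

Let $\rho_{\rm pre}(n,m,N)$ be the smallest conservatism that can be guaranteed for all data. Let $\rho_{\rm cau}(n,m,N)$ be the same quantity for causal rules, with no limit on their memory or running time.

**Theorem 2.** If $1\le m<n$, then, with $M:=160\,m^3\,8^{m+1}$,

$$\sqrt{\frac{N}{2M^m}}\;\le\;\rho_{\rm cau}(n,m,N)\;\le\;\sqrt N,\tag{3}$$

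$$\frac{N^{1/(2m)}}{500\,m^{5/2}\sqrt{\log(10N)}}\;\le\;\rho_{\rm pre}(n,m,N)\;\le\;\sqrt{2\mathrm e\,mn\,\big\lceil (N+1)^{1/m}\big\rceil}.\tag{4}$$

If $m\ge n$, then $\rho_{\rm pre}(n,m,N)\le\rho_{\rm cau}(n,m,N)\le9^{n-1}$.

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

### 2.1 Robustness for nonlinear dynamics

We first show that conservatism for the linearized dynamics also controls the nonlinear problem. Consider

$$x_k=\psi(x_{k-1},u_{k-1})+w_k,\qquad w_k\in\sigma\mathcal E(W),\quad W\succ0,$$

where a fixed feedback law may be part of $\psi$. Fix the inputs and $x_0$. Let $s_k$ be the nominal trajectory, and let $X_k(\sigma)$ be the true reachable set. Put $C_k=\frac{\partial\psi}{\partial x}(s_{k-1},u_{k-1})$ and $W_k=W$, and let $Z_k$ be a tube with conservatism at most $\rho$.

**Assumption 3.** All $R_k$ lie in the ball of radius $D$ about the origin. For $\|\xi\|\le2\rho D\sigma$ and all $k$,

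$$\psi(s_{k-1}+\xi,u_{k-1})-s_k-C_k\xi\in\Lambda\|\xi\|^2\,\mathcal E(W).$$

Moreover, $\eta:=4\Lambda\rho^2D^2\sigma\le1$.

**Proposition 4.** Let Assumption 3 hold and let $\sigma':=((1+\eta)\rho+\eta)\sigma$. Then

$$X_k(\sigma)\;\subseteq\;s_k+(1+\eta)\sigma Z_k\;\subseteq\;X_k(\sigma'),\qquad k=0,\dots,N.$$

**Proof.** For $\xi\in(1+\eta)\sigma\rho R_{k-1}$, the linearization error lies in $\eta\sigma\mathcal E(W)$. Hence, if $x_{k-1}-s_{k-1}\in(1+\eta)\sigma Z_{k-1}$, then $x_k-s_k\in(1+\eta)\sigma(C_kZ_{k-1}\oplus\mathcal E(W))$. The first inclusion follows from (2) by induction.

Every point of $(1+\eta)\sigma Z_k$ is the endpoint of a linear trajectory with disturbances in $(1+\eta)\sigma\rho\,\mathcal E(W)$. Subtracting the linearization errors from these disturbances realizes the same deviations in the nonlinear system, with disturbances in $\sigma'\mathcal E(W)$. □

Thus, under Assumption 3, an input sequence whose inflated tube satisfies the constraints is robustly feasible at level $\sigma$. Conversely, no input sequence that is robustly feasible at level $\sigma'$ is rejected.

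## 3. THE CASCADED LYAPUNOV RECURSION

Let $T:=\lceil(N+1)^{1/m}\rceil$. For $j=0,\dots,m$, the *blocks of level $j$* are the nonempty sets $((r-1)T^j,rT^j]\cap[1,N]$ with integer $r$. There is one block of level $m$, and each block of level $j\ge1$ has at most $T$ children of level $j-1$.

For $0\le k\le N$, put $k_j:=T^j\lfloor k/T^j\rfloor$ and $P_j(k):=(k_j,k_{j-1}]$. The intervals $P_1(k),\dots,P_m(k)$ partition $[1,k]$. If $P_j(k)$ is nonempty, it is a union of children of one block of level $j$.

Given weights $a_1,\dots,a_N>0$, write $a(P):=\sum_{i\in P}a_i$ and define

$$\Sigma_{k,j}:=a(P_j(k))\,S_{k,j},\qquad S_{k,j}:=\sum_{i\in P_j(k)}\frac{V_{k,i}}{a_i}.\tag{5}$$

Let $j$ be the largest index such that $T^{j-1}$ divides $k$. In the step from $k-1$ to $k$, the intervals $P_1,\dots,P_j$ and $\{k\}$ merge into $P_j$. Therefore

$$S_{k,l}=\begin{cases}0,&l<j,\\ C_k(S_{k-1,1}+\dots+S_{k-1,j})C_k^\top+W_k/a_k,&l=j,\\ C_kS_{k-1,l}C_k^\top,&l>j.\end{cases}\tag{6}$$

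The Cauchy–Schwarz inequality $\sum_l\sqrt{\alpha_lx_l}\le\sqrt{\sum_l\alpha_l}\sqrt{\sum_lx_l}$, applied to the support functions of the merged sets, gives (2). Hence (5) is a tube of order $m$ for every choice of weights.

For $m=1$ and $a_i\equiv1$, the tube is causal and its squared support function is $k\sum_{i\le k}y^\top V_{k,i}y\le k\,h_{R_k}(y)^2$. This proves the upper bound in (3).

### 3.1 Choice of the weights

The following lemma is a matrix form of known results (Lewis, 1978; Cohen and Peng, 2015). We include a proof to cover singular data.

**Lemma 5.** Let $V_i\succeq0$, $i\in B$, with $|B|\le N$, and let $q_i(y):=\sqrt{y^\top V_iy}$. In $O(|B|n^3\log\log(4nN))$ operations, one can compute a probability vector $\omega$, positive wherever $V_i\ne0$, such that

$$\sum_{i:V_i\ne0}\frac{q_i(y)^2}{\omega_i}\le2n\Big(\sum_iq_i(y)\Big)^2\qquad\text{for all }y.\tag{7}$$

**Proof.** If all $V_i$ vanish, any $\omega$ will do. Otherwise, discard the zero matrices and restrict to the range of $\sum_iV_i$. For a positive vector $x$, define

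$$S(x):=\sum_iV_i/x_i,\qquad F_i(x):=\sqrt{\operatorname{tr}(S(x)^{-1}V_i)}.$$

Then $V_i\preceq F_i(x)^2S(x)$ and $\sum_iF_i(x)^2/x_i\le n$. The map $F$ is monotone and homogeneous of degree $1/2$. It is therefore a $1/2$-contraction for the metric $\max_i|\log(x_i/x_i')|$.

Start from $x^0=(1,\dots,1)$ and set $x^{p+1}=F(x^p)$. We have $V_i\preceq(x_i^1)^2S(x^0)$ and $\sum_i(x_i^1)^2\le n$, so

$$n^{-1/2}S(x^0)\preceq S(x^1)\preceq\sqrt{nN}\,S(x^0).$$

The distance from $x^1$ to $x^2$ is thus at most $\frac14\log(nN)$. After $O(\log\log(4nN))$ iterations, we obtain $x$ with $\gamma^{-1}\le F_i(x)/x_i\le\gamma$ for $\gamma=2^{1/4}$. In particular, $\sum_ix_i\le\gamma^2n$.

Put $q(y)^2:=y^\top S(x)y$. From $q_i\le\gamma x_iq$ we get $q^2=\sum_iq_i^2/x_i\le\gamma q\sum_iq_i$, and so $q\le\gamma\sum_iq_i$. Hence $\omega=x/\sum_ix_i$ satisfies (7). □

For each block $B$ of level below $m$, with last element $k$, let $\omega^B$ be given by Lemma 5 for $(V_{k,i})_{i\in B}$. Inequality (7) then also holds for $(V_{k',i})_{i\in B}$ with $k'\ge k$, by a linear substitution in $y$.

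For each block $B$ of level at least one, let $\nu^B$ be the average of the vectors $\omega^{B'}$ over its children $B'$, all extended by zero. We define the weights from the top down:

$$a^{(m)}:=\nu^{[1,N]},\qquad a^{(j)}:=a^{(j+1)}+\frac1m\sum_{B\text{ of level }j}a^{(j+1)}(B)\,\nu^B,\qquad a:=a^{(1)}.\tag{8}$$

**Theorem 6.** For all $n,m,N\ge1$, the tube (5) with the weights (8) has conservatism at most $\sqrt{2\mathrm e\,mnT}$. It can be computed in $O(mNn^3\log\log(4nN))$ operations.

**Proof.** Let $B$ be a block of level $j$, with $1\le j<m$. Each of the stages $j,\dots,1$ in (8) multiplies the mass of $B$ by $1+1/m$, so $a(B)\le\mathrm e\,a^{(j+1)}(B)$. Stage $j$ alone adds $a^{(j+1)}(B)\nu^B/m$. Consequently, for each child $B'$ of $B$,

$$a_i\ge\frac{a(B)}{\mathrm e\,m}\,\nu_i^B\ge\frac{a(B)}{\mathrm e\,mT}\,\omega_i^{B'},\qquad i\in B'.\tag{9}$$

This also holds for the block of level $m$, since there $a(B)\le\mathrm e$ and $a\ge\nu^B$. Applying (9) down to the singletons shows that all weights are positive.

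Now let $P=P_j(k)$ be a union of children of $B$, and put $q_i(y)=\sqrt{y^\top V_{k,i}y}$. We use $a(P)\le a(B)$, then (9), then (7), omitting terms with $V_{k,i}=0$:

$$y^\top\Sigma_{k,j}y\le\mathrm e\,mT\sum_{B'\subseteq P}\sum_{i\in B'}\frac{q_i(y)^2}{\omega_i^{B'}}\le2\mathrm e\,mnT\Big(\sum_{i\in P}q_i(y)\Big)^2.$$

Taking square roots and summing over $j$ gives the conservatism bound.

The matrices $V_{k,i}$ of a block are obtained by one backward sweep in $O(|B|n^3)$ operations. The blocks of each level partition $[1,N]$, and (6) costs $O(mn^3)$ per stage. This gives the operation count. □

For $m=\lceil\log_2(N+1)\rceil$ we have $T=2$, and the conservatism is $O(\sqrt{n\log(N+1)})$.

**Remark 7.** For fixed weights, (6) is linear in the matrices $S_{k,l}$. They can be eliminated as in zoRO, leaving a subproblem of nominal dimension. We do not analyze the convergence of the outer iteration when the weights are updated.

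### 3.2 Tubes of order $n$

**Theorem 8.** There is a causal rule whose cross-sections are sums of $n$ segments and whose conservatism is at most $9^{n-1}$ for every $N$. It uses $O(n^3)$ operations per stage.

**Proof.** Starting from $U_0=\mathbb I$, factorize $C_kU_{k-1}=U_kL_k$ with $U_k$ orthogonal and $L_k$ lower triangular. This causal change of coordinates lets us assume that every $C_k$ is lower triangular. We use induction on $n$, allowing any origin-symmetric compact convex sets $K_k$ in place of $\mathcal E(W_k)$. For $n=1$, take $Z_k=R_k$.

For $n>1$, we maintain a vector $g_k$, with $g_0=0$. At stage $k$, let $p=\pm C_kg_{k-1}$, with the sign chosen so that $p_1\ge0$. Let $v\in K_k$ maximize the first coordinate. If $p_1+v_1=0$, set $g_k=0$ and $K_k'=[p]\oplus K_k$. Otherwise set

$$\theta=\frac{p_1}{p_1+v_1},\qquad g_k=\theta p+(1+\theta)v,\qquad\Pi x=x-\frac{x_1}{p_1+v_1}\,g_k,$$

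and $K_k'=\Pi([p]\oplus K_k)$. The first coordinate of $g_k$ is $p_1+v_1$. Thus, in both cases, $K_k'$ lies in the hyperplane $\{x_1=0\}$ and

$$[p]\oplus K_k\subseteq[g_k]\oplus K_k'.\tag{10}$$

This hyperplane is invariant under every $C_k$. Let $R_k'$ be the reachable sets in it for the inputs $K_k'$, and let $Z_k'\subseteq9^{n-2}R_k'$ be the tube given by the induction hypothesis. By (10), $Z_k:=[g_k]\oplus Z_k'$ satisfies (2).

To bound its size, fix $y$ and put $\phi=|p^\top y|$ and $f=h_{K_k}(y)$. If $p_1+v_1>0$, then

$$\begin{aligned}|g_k^\top y|&\le\theta\phi+(1+\theta)f,\\ |(\Pi p)^\top y|&\le(1-\theta^2)\phi+\theta(1+\theta)f,\\ h_{\Pi K_k}(y)&\le f+(1-\theta)|g_k^\top y|.\end{aligned}$$

Since $0\le\theta\le1$, these inequalities give

$$h_{K_k'}(y)+3|g_k^\top y|\le(1+4\theta-2\theta^2)\phi+(5+4\theta)f\le3\phi+9f.$$

The final bound also holds if $p_1+v_1=0$. Hence $K_k'\oplus3[g_k]\subseteq3C_k[g_{k-1}]\oplus9K_k$. Induction on $k$ yields $R_k'\oplus3[g_k]\subseteq9R_k$, and so $Z_k\subseteq9^{n-1}R_k$.

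At each of the $n$ levels, the input is the sum of one ellipsoid and fewer than $n$ segments. Finding $v$ and applying $\Pi$ take $O(n^2)$ operations per level, and the factorization takes $O(n^3)$. □

## 4. LOWER BOUNDS

### 4.1 Illustrative example

Let $n=2$, $m=1$, $C_k=\operatorname{diag}(1,0)$, $W_1=e_1e_1^\top$, and $W_k=e_2e_2^\top$ for $k\ge2$. Then $R_k$ is the square $[-1,1]^2$ for all $k\ge2$.

Let $\alpha_k,\beta_k\le\rho$ be the half-widths of the ellipse $Z_k$ along the two axes. By (2), it contains the rectangle with half-widths $\alpha_{k-1}$ and $1$. This forces $\alpha_{k-1}^2/\alpha_k^2+1/\beta_k^2\le1$, so $\alpha_k^2\ge\mathrm e^{1/\rho^2}\alpha_{k-1}^2$. Therefore $\rho^2\log\rho^2\ge N-1$. For $N=50$, every such tube overestimates by a factor greater than $4$, whereas two segments are exact.

The ellipse must grow because it rounds a corner at each step. The next two proofs show that $m$ ellipsoids can keep only $m$ nested corners sharp.

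### 4.2 Tubes with preview

Let $T\ge1$ be any integer. For $l=1,\dots,m+1$, put

$$L_l:=2(2T)^{m+1-l},\qquad\lambda_l:=2^{-1/L_l}.$$

Consider the time-invariant system in $\mathbb R^{m+1}$ with $C=\operatorname{diag}(\lambda_l)$ and the disturbance set $[\mathbf 1]$, where $\mathbf 1=(1,\dots,1)$. Its reachable sets satisfy $h_{R_k}(e_l)\le1/(1-\lambda_l)$.

**Theorem 9.** Let $Z_0,\dots,Z_{L_1}$ be sums of $m$ ellipsoids that satisfy (2) for this system. Suppose that $h_{Z_k}(e_l)\le\rho/(1-\lambda_l)$ for all $k$ and $l$, where $\rho\ge1$. Then

$$T\le30000\,m^5\rho^2\log(10\rho).$$

**Proof.** Put $\varrho:=5\rho$ and $\delta:=1/(600m^4\varrho^2)$. Suppose that the conclusion fails, that is, $T>2m\log(2\varrho)/\delta$.

Define $f_k(y):=h_{Z_k}(C^{-k}y)$, and fix a decomposition of each $f_k$ into $m$ Euclidean seminorms. By (2),

$$f_k(y)\ge f_{k-1}(y)+\Big|\sum_l\lambda_l^{-k}y_l\Big|.\tag{11}$$

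In particular, $f_k(y)$ is nondecreasing in $k$.

*Step 1: nested intervals.* Let $I_1=(0,L_1]$. Given $I_l=(p_l,p_l+L_l]$, divide its second half into $T$ intervals of length $L_{l+1}$, and choose $I_{l+1}$ uniformly among them. Let $k^*$ be the last element of $I_{m+1}$. Put

$$c_l:=\sum_{i=p_l+1}^{p_l+L_l/2}\lambda_l^{-i}=\frac{(\sqrt2-1)\lambda_l^{-p_l}}{1-\lambda_l},\qquad v_l:=e_l/c_l.$$

For $p_l+L_l/2\le k\le p_l+L_l$, every vector $y$ and every $t>0$, we have

$$f_k(v_l)\le\varrho,\qquad\tfrac12\big(f_k(y+tv_l)+f_k(y-tv_l)\big)\ge f_{p_l}(y)+t.\tag{12}$$

The first inequality follows from $\lambda_l^{-k}\le2\lambda_l^{-p_l}$ and $2/(\sqrt2-1)<5$. The second follows from (11), the convexity of $f_{p_l}$, and $|\alpha+\beta|+|\alpha-\beta|\ge2|\beta|$.

*Step 2: nested directions.* Let $\zeta_1,\dots,\zeta_{m+1}$ be uniform on $[1,2]$, independent of each other and of the intervals. Starting from $y^0=0$ and $\tau_1=1$, define

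$$t_l:=\zeta_l\tau_l,\qquad y^l:=y^{l-1}+t_lv_l,$$

$$G_l(k):=\tfrac12\big(f_k(y^{l-1}+t_lv_l)+f_k(y^{l-1}-t_lv_l)\big)-f_{p_l}(y^{l-1}).$$

For $l\le m$, put $\gamma_l:=G_l(p_{l+1})$ and $\tau_{l+1}:=8\delta\gamma_l$. Put $\gamma_{m+1}:=t_{m+1}$. The function $G_l$ is nondecreasing, and (12) gives $G_l(k^*)\ge\gamma_l\ge t_l>0$.

For $1\le l\le m$, let $\mathcal A_l$ be the event that $G_l(p_{l+1}+L_{l+1})\le(1+2\delta)\gamma_l$. Let $\mathcal A_0$ be the sure event. On $\mathcal A_{l-1}$ we have

$$f_k(y^{l-1})-f_{p_l}(y^{l-1})\le t_l/2,\qquad k\in I_l.\tag{13}$$

This is trivial for $l=1$. For $l>1$, both terms averaged in $G_{l-1}$ are nondecreasing, so each grows by at most $4\delta\gamma_{l-1}=\tau_l/2$ over $I_l$.

By (12) and (13), on $\mathcal A_{l-1}$ we have $t_l\le G_l(k)\le2\varrho t_l$ from the midpoint of $I_l$ to its end. The event $\mathcal A_{l-1}$ and the function $G_l$ are determined by $I_1,\dots,I_l$ and $\zeta_1,\dots,\zeta_l$. Given these, and on $\mathcal A_{l-1}$, at most $\log(2\varrho)/\delta$ of the $T$ choices for $I_{l+1}$ violate $\mathcal A_l$, because $1+2\delta\ge\mathrm e^\delta$. The probability that some $\mathcal A_l$ fails is therefore at most $m\log(2\varrho)/(\delta T)<1/2$.

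Write $f_{k^*}=\sum_{i=1}^mq_i$. We also require

$$q_i(y^l)\ge\frac{\tau_l\,q_i(v_l)}{4m^2},\qquad1\le i,l\le m.\tag{14}$$

Condition on all intervals and on $\zeta_1,\dots,\zeta_{l-1}$. This fixes $q_i$, $y^{l-1}$, $v_l$ and $\tau_l$. By the triangle inequality, two values of $\zeta_l$ that violate (14) for the same $i$ differ by less than $1/(2m^2)$. Summing over the $m^2$ pairs $(i,l)$ shows that (14) fails with probability at most $1/2$. We can thus fix an outcome in which (14) and all events $\mathcal A_l$ hold.

*Step 3: counting.* By (13), for $l=1,\dots,m+1$,

$$\Delta f_{k^*}(y^{l-1};t_lv_l)\ge G_l(k^*)-t_l/2\ge\gamma_l/2.$$

Choose $i_l$ such that $\Delta q_{i_l}(y^{l-1};t_lv_l)\ge\gamma_l/(2m)$. The two upper bounds in (1), together with (12), (14) and $t_l\le2\tau_l$, give

$$q_{i_l}(y^{l-1})\le m\varrho^2t_l,\qquad\text{and, if }l\le m,\qquad q_{i_l}(y^l)\ge\frac{\gamma_l}{16m^3}.$$

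There are $j<l$ with $i_j=i_l$. Call this seminorm $q$. Since $t_{p+1}\le16\delta\gamma_p\le32\delta\varrho\,t_p\le t_p/2$ for all $p\le m$, we obtain

$$\frac{\gamma_j}{16m^3}\le q(y^j)\le q(y^{l-1})+2\varrho\,t_{j+1}\le2m\varrho^2t_{j+1}\le32m\varrho^2\delta\gamma_j.$$

This implies $\delta\ge1/(512m^4\varrho^2)$, a contradiction. □

We now derive the lower bound in (4). It is trivial if $N^{1/m}<4$. Otherwise, take $T=\lfloor\frac12(N/2)^{1/m}\rfloor$, so that $L_1\le N$ and $T\ge N^{1/m}/8$. Add undisturbed stable coordinates if $n>m+1$. For $\rho\le\sqrt N$, Theorem 9 gives $N^{1/m}\le240000\,m^5\rho^2\log(10N)$, as required. For larger $\rho$, there is nothing to prove.

**Remark 10.** Theorem 9 does not require $Z_0=\{0\}$, so it applies to constant sequences. For this system, every robustly invariant sum of $m$ ellipsoids is therefore wider than the minimal robustly invariant set, along some axis, by a factor of at least order $(1-\lambda_1)^{-1/(2m)}$, up to a logarithm.

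### 4.3 Causal tubes

Against a causal rule, the dynamics can be chosen to retain the excess width that the rule has just created. We measure this excess with a potential.

Let $d:=m+1$ and $\kappa_l:=M^{l-1}$, with $M$ as in Theorem 2. Let $\varepsilon$ be uniform on $\{-1,1\}^d$, and write $\circ$ for the entrywise product. For a compact convex set $Z\subset\mathbb R^d$, define

$$H_Z(t):=\mathbb E\,h_Z(\varepsilon\circ t),\qquad\Psi(Z):=\max_{t\in\mathbb R^d}\Big(H_Z(t)-\frac12\sum_l\kappa_lt_l^2\Big).$$

A *selection* is a map $Jx=(x_{\pi(1)},\dots,x_{\pi(m)},0)$ with $\pi$ injective. It deletes one coordinate and reorders the others. Thus $\Psi(JZ)$ is the above maximum with the deleted coordinate of $t$ set to zero, and with each remaining coordinate carrying the weight $\kappa$ of its new position.

**Lemma 11.** If $Z\subset\mathbb R^{m+1}$ is a sum of $m$ ellipsoids, there is a selection $J$ with $\Psi(JZ)\ge\Psi(Z)$.

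**Proof.** Write $h_Z=\sum_iq_i$ and $H=H_Z=\sum_iQ_i$, where $Q_i(t)=\mathbb E\,q_i(\varepsilon\circ t)$. Since $H$ is even in each coordinate, there is a maximizer $t\ge0$. If some $t_l$ vanishes, delete coordinate $l$ and keep the others in order. No weight increases, so the claim follows. Assume from now on that $t>0$.

Put $D_l:=\kappa_lt_l^2/2$. Let $t^{-l}$ and $t^{-jl}$ denote $t$ with the indicated coordinates set to zero. By optimality, the convex function $H$ has gradient $\kappa\circ t$ at $t$. Optimality and convexity give, for $j\ne l$,

$$H(t)-H(t^{-l})\ge D_l,\qquad H(t)-H(t^{-jl})\le2D_j+2D_l.\tag{15}$$

For each $l$, choose $i_l$ with $Q_{i_l}(t)-Q_{i_l}(t^{-l})\ge D_l/m$. There are $j<l$ with $i_j=i_l$. Call this seminorm $q$, and put $\beta_p:=t_pq(e_p)$. By the triangle inequality, $D_p\le m\beta_p$ for $p\in\{j,l\}$. Let

$$\mu:=\min_\varepsilon q(\varepsilon\circ t),$$

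attained at $\varepsilon^*$, and put $\vartheta:=2^{-d}$ and $L:=4m/\vartheta$.

*Step 1: $\mu$ is not small.* Let $p\in\{j,l\}$ and $\eta>0$. Optimality gives $\Delta H(t;\eta t_pe_p)\le\eta^2D_p$. The left side is a weighted sum of nonnegative second differences, one for each summand and sign pattern. Keeping only the term of $q$ and $\varepsilon^*$, and using (1), we get

$$\vartheta(\eta\beta_p-\mu)\le\eta^2m\beta_p.$$

The choice $\eta=\vartheta/(2m)$ yields

$$\beta_p\le L\mu,\qquad D_p\le mL\mu,\qquad p\in\{j,l\}.\tag{16}$$

In particular, $\mu>0$.

*Step 2: $q$ is large on $e_l$.* By the choice of $q$,

$$D_l/m\le\mathbb E\,\Delta q(\varepsilon\circ t^{-l};t_le_l).$$

If $\beta_l\le\mu/2$, then $q(\varepsilon\circ t^{-l})\ge\mu/2$, and (1) bounds each term by $\beta_l^2/\mu$. Otherwise, each term is at most $\beta_l\le2\beta_l^2/\mu$. In both cases $D_l/m\le2\beta_l^2/\mu$. With $b:=q(e_l)$, this gives

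$$b^2\ge\frac{\kappa_l\mu}{4m}\ge\frac{M\kappa_j\mu}{4m}.\tag{17}$$

*Step 3: the selection.* Let $J$ delete coordinate $j$, move coordinate $l$ to position $j$, and move the coordinates after $l$ forward by one. Coordinate $l$ receives the weight $\kappa_j$, and no other weight increases.

For $\tau>0$, we again keep only the term of $q$ and $\varepsilon^*$:

$$H(t^{-jl}+\tau e_l)-H(t^{-jl})=\mathbb E\,\Delta h_Z(\varepsilon\circ t^{-jl};\tau e_l)\ge\vartheta\big(\tau b-q(\varepsilon^*\circ t^{-jl})\big).$$

By (16), $q(\varepsilon^*\circ t^{-jl})\le\mu+\beta_j+\beta_l\le3L\mu$. Using $t^{-jl}+\tau e_l$ as a test vector for $\Psi(JZ)$, and applying (15), we obtain

$$\Psi(JZ)\ge\Psi(Z)-D_j-D_l-3L\mu+\vartheta\tau b-\tfrac12\kappa_j\tau^2.$$

Take $\tau=\vartheta b/\kappa_j$. By (16) and (17),

$$\Psi(JZ)-\Psi(Z)\ge\Big(\frac{\vartheta^2M}{8m}-5mL\Big)\mu=0,$$

because $M=160m^3/\vartheta^3$. □

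**Theorem 12.** Let $m<n$. For every causal rule of order $m$, there are data on which its conservatism is at least $\sqrt{N/(2M^m)}$.

**Proof.** We disturb only the first $d$ coordinates and identify their span with $\mathbb R^d$. We may assume that the rule has finite conservatism on the data constructed below, since otherwise we are done.

For $k\le d$, take $C_k=\mathbb I$ and $W_k=e_ke_k^\top$. For $k>d$, let $C_k$ be the selection given by Lemma 11 for $Z_{k-1}$, extended by zero, and take $W_k=e_de_d^\top$. This defines the data recursively, because the rule is causal. With $r=\min(k,d)$, the set $R_k$ is the cube $[-1,1]^r$ in the first $r$ coordinates. Hence $Z_k$, and each of its summands, lies in their span.

The set $C_kZ_{k-1}$ lies in the span of the first $r-1$ coordinates. Adding $[e_r]$ therefore increases its potential by exactly

$$\max_\tau\big(|\tau|-\kappa_r\tau^2/2\big)=\frac1{2\kappa_r}.$$

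The potential is monotone under inclusion. By (2) and Lemma 11,

$$\Psi(Z_k)\ge\Psi(Z_{k-1})+\frac1{2M^m}.$$

If the conservatism is $\rho$, then $Z_N\subseteq\rho[-1,1]^d$, and so

$$\frac N{2M^m}\le\Psi(Z_N)\le\sum_l\frac{\rho^2}{2\kappa_l}\le\rho^2.\qquad\square$$

Theorems 6, 8, 9 and 12, together with the case $a_i\equiv1$ of (5), prove Theorem 2.

**Remark 13.** Singular data are not essential in Theorem 12. Its proof uses only finitely many data sequences. Replace them by $C_k+\epsilon\mathbb I$ and $W_k+\epsilon\mathbb I$, and let $\epsilon\to0$ along a subsequence for which all matrices $\Sigma_{k,j}$ converge. The limit is a causal rule on the original sequences with no larger conservatism. The bound therefore also holds for the worst case over invertible $C_k$ and positive definite $W_k$.

## 5. CONCLUSIONS

We determined the horizon exponent of the worst-case conservatism of tubes made of $m$ ellipsoids, for every $m$ and every state dimension $n$. For $m<n$, it is $1/2$ for causal rules and $1/(2m)$ with preview. For $m\ge n$, it is zero. With fewer ellipsoids than states, additional Lyapunov recursions thus improve the rate only if the rule looks ahead, which a predictive controller can do at little extra cost.

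The results are worst-case statements, and we report no numerical experiments. The constants in the general lower bounds are far too small to be informative at typical horizons. The lower bounds concern Minkowski sums that satisfy (2), and do not cover intersections of ellipsoids or enclosures without this inclusion. The exact logarithmic factor in (4) and the best dependence on $n$ for $m=n$ are not determined here.

## REFERENCES

Abedor, J., Nagpal, K., and Poolla, K. (1996). A linear matrix inequality approach to peak-to-peak gain minimization. *International Journal of Robust and Nonlinear Control*, 6, 899–927.

Bentley, J.L. and Saxe, J.B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 301–358.

Chernousko, F.L. (1994). *State Estimation for Dynamic Systems.* CRC Press.

Cohen, M.B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of the ACM Symposium on Theory of Computing.*

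Cohen-Addad, V., Wang, L., Woodruff, D.P., and Zhou, S. (2025). Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229.

Durieu, C., Walter, E., and Polyak, B. (2001). Multi-input multi-output ellipsoidal state bounding. *Journal of Optimization Theory and Applications*, 111, 273–303.

Fawzi, H., Gouveia, J., Parrilo, P.A., Saunderson, J., and Thomas, R.R. (2022). Lifting for simplicity: Concise descriptions of convex sets. *SIAM Review*, 64, 866–918.

Gambill, T.N. and Skeel, R.D. (1988). Logarithmic reduction of the wrapping effect with application to ordinary differential equations. *SIAM Journal on Numerical Analysis*, 25, 153–162.

Houska, B. (2011). *Robust Optimization of Dynamic Systems.* Ph.D. thesis, KU Leuven.

Kousik, S., Dai, A., and Gao, G.X. (2023). Ellipsotopes: Uniting ellipsoids and zonotopes for reachability analysis and fault detection. *IEEE Transactions on Automatic Control*, 68.

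Kühn, W. (1998). Rigorously computed orbits of dynamical systems without the wrapping effect. *Computing*, 61, 47–67.

Kurzhanski, A.B. and Varaiya, P. (2000). Ellipsoidal techniques for reachability analysis. In *Hybrid Systems: Computation and Control.* Springer.

Langson, W., Chryssochoos, I., Raković, S.V., and Mayne, D.Q. (2004). Robust model predictive control using tubes. *Automatica*, 40, 125–133.

Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 207–212.

Lohner, R.J. (1987). Enclosing the solutions of ordinary initial and boundary value problems. In *Computer Arithmetic: Scientific Computation and Programming Languages.* Teubner.

Messerer, F., Gao, Y., Frey, J., and Diehl, M. (2025). Riccati-ZORO: An efficient algorithm for heuristic online optimization of internal feedback laws in robust and stochastic model predictive control. arXiv:2511.10473.

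Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Revol, N. (2023). Affine iterations and wrapping effect: Various approaches. *Acta Cybernetica*, 26, 129–147.

Schweppe, F.C. (1968). Recursive state estimation: Unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control*, 13, 22–28.

Venkatesh, S.R. and Dahleh, M.A. (1995). Does star norm capture $\ell_1$ norm? In *Proceedings of the American Control Conference.*

Zanelli, A., Frey, J., Messerer, F., and Diehl, M. (2021). Zero-order robust nonlinear model predictive control with ellipsoidal uncertainty sets. *IFAC-PapersOnLine*, 54(6), 50–57.
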